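\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\setR}{\mathbb{R}}

\title{\LARGE \bf
An Elementary Proof of Collision-Free Source Seeking\\ among Convex Obstacles
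}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agent that measures only the intensity of a signal can look for its source among convex obstacles by running extremum seeking on a navigation function. A theorem of Ang\'elico, Chamon, Paternain, Ribeiro, and Pappas asserts that this agent gets close to the source without collisions. Its proof relies on singular perturbations, averaging, and an external convergence theorem. This note gives a self-contained proof that uses none of them. It shows that each period of the perturbation performs one inexact gradient step on the navigation function. Safety then follows by induction, with an explicit safety guard. The same estimate brings the agent close to a critical point, and a quadratic form rules out the saddles for almost every initial state. We also show that the exceptional initial states do exist.
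\end{abstract}

\section{Introduction}\label{S:intro}

A robot looking for a leak or a transmitter usually knows neither where its target is nor in which direction the signal grows. It can only read the signal where it stands, and it must keep clear of obstacles as it moves. Ang\'elico et al.~\cite{Angelico} address this situation by merging the readings and the obstacles into a navigation function~\cite{KR,Paternain}, which they minimize by sinusoidal extremum seeking control~(ESC). Their main theorem states that, once the obstacles are slightly inflated, the robot reaches a neighborhood of the source without collisions.

Any proof of this theorem has to settle two issues: (i)~why the oscillating trajectory never hits an obstacle and (ii)~why it ends near the source. In~\cite{Angelico}, issue~(i) is handled through a chain of approximations. The filter is eliminated by a singular perturbation argument and the reduced system is averaged~\cite[Thm.~10.4]{Khalil}. The averaged field, a rotated gradient, is then computed and shown to point away from the obstacles. Issue~(ii) is referred to~\cite{Zhang}, which treats quadratic potentials and so does not account for the saddles of a navigation function.

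Related guarantees also go through an approximating system. The closest is due to D\"urr et al.~\cite{Durr}, who had earlier combined navigation functions with an ESC law of Lie bracket type, obtaining obstacle avoidance and practical convergence for almost all initial conditions. More recently, Wang et al.~\cite{Wang} proved safety and local convergence for ESC with a logarithmic barrier, passing from the gradient flow to the averaged system and then to the true one.

This note works on the true trajectory instead. After fixing the setting~(Sections~\ref{S:problem} and~\ref{S:background}), we state the theorem with explicit quantifiers~(Section~\ref{S:main}) and derive it from an estimate over a single period~(Appendix). The key is that the filter need not be solved for: in the right variable it is bounded and nearly constant over a period, so demodulation cancels it.

Several ingredients have precedents. ESC is described as a gradient recursion in~\cite{Wildhagen} and is integrated over one period in~\cite{Zhu}. That a high-pass filter leads to bounds involving only the Lipschitz constant of the cost is shown in~\cite{Mimmo}. The descent and level-crossing arguments are standard for gradient methods with errors~\cite{Bertsekas,Tadic}. For the saddles, we pull back a local null set as in~\cite{Lee}, but obtain it from an indefinite quadratic form, in the manner of Chetaev~\cite[Thm.~4.3]{Khalil}, rather than from the stable manifold theorem.

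\section{Problem Formulation}\label{S:problem}

The setting is that of~\cite{Angelico}. A compact convex workspace~$\calX \subset \setR^2$ contains finitely many open convex obstacles. All boundaries are smooth, and the obstacles touch neither each other nor~$\partial\calX$. A source at an unknown point~$\bp^\star$ induces a strongly convex potential~$f_0 \geq 0$ that is minimized at~$\bp^\star$. The agent measures the values of~$f_0$, but not its gradient.

The controller uses \emph{virtual} obstacles. These are \emph{inflated by~$\sigma$} if each contains the $\sigma$-neighborhood of the corresponding real obstacle, the exterior of~$\calX$ counting as one more obstacle. We write~$\calF$ for the compact free space left by the virtual obstacles and assume that~$\bp^\star$ is in its interior. A trajectory is then collision-free whenever
\begin{equation}\label{E:safe}
	\dist(\bp(t),\calF) \leq \sigma \quad \text{for all } t \geq 0.
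\end{equation}
The goal is to satisfy~\eqref{E:safe} and end up close to~$\bp^\star$.

\section{Technical Background}\label{S:background}

\subsection{Navigation Functions}\label{S:NF}

A $\calC^2$ map~$\varphi: \calF \to [0,1]$ is a \emph{navigation function} if its critical points are nondegenerate, its only local minimum is~$\bp^\star$, and~$\varphi^{-1}(1) = \partial\calF$. The controller of~\cite{Angelico} uses the Rimon-Koditschek potential
\begin{equation}\label{E:RK}
	\varphi = \frac{f_0}{(f_0^k + \beta)^{1/k}}, \qquad \beta = \prod_i \beta_i,
\end{equation}
where the $i$-th virtual obstacle is~$\{\beta_i < 0\}$, the gradient of~$\beta_i$ does not vanish on its boundary, and~$f_0$ and the~$\beta_i$ are~$\calC^2$ near~$\calX$. As in~\cite{Angelico}, we take the world and the exponent~$k$ to be such that~\eqref{E:RK} is a navigation function. Sufficient conditions are given in~\cite{KR,Paternain}.

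Since~$\varphi = (1 + \beta/f_0^k)^{-1/k}$ near~$\partial\calF$, it has no critical point on~$\partial\calF$ and exceeds~$1$ just outside~$\calF$. Blending it with the constant~$2$ farther out, we regard~$\varphi$ as a $\calC^2$ function on~$\setR^2$ with
\begin{equation}\label{E:sublevel}
	\calF = \{\varphi \leq 1\}.
\end{equation}
The trajectories considered below never sample the modified region.

Let~$\calZ$ be the set of critical points in~$\calF$. It is finite, $\varphi < 1$ on~$\calZ$, and at each~$\bc \in \calZ \setminus \{\bp^\star\}$ the Hessian is invertible and has a negative eigenvalue. By compactness and nondegeneracy, there is~$L \geq 1$ such that
\begin{subequations}\label{E:L}
\begin{align}
	\norm{\nabla\varphi(\bp)},\ \norm{\nabla^2\varphi(\bp)} &\leq L, && \bp \in \setR^2,
	\\
	\dist(\bp,\calZ) &\leq L \norm{\nabla\varphi(\bp)}, && \bp \in \calF.
	\label{E:morse}
\end{align}
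\end{subequations}
No other feature of~\eqref{E:RK} enters the proof.

\subsection{Sinusoidal Extremum Seeking Control}\label{S:ESC}

ESC probes~$\varphi$ with a perturbation of amplitude~$\alpha$ and frequency~$\omega$, passes the reading through a high-pass filter with cut-off~$h$, and feeds the demodulated result back with gain~$C$. All four parameters are positive. With~$\bz = (\sin\omega t, -\cos\omega t)^T$, the position~$\bp$ of the agent and the filter state~$\eta$ obey~\cite[eq.~(5)]{Angelico}
\begin{subequations}\label{E:loop}
\begin{align}
	\dot{\bp} &= -C \bz \big[ \varphi(\bp + \alpha\bz) - \eta \big],
	\\
	\dot{\eta} &= h \big[ \varphi(\bp + \alpha\bz) - \eta \big].
\end{align}
\end{subequations}
The right-hand side is~$\calC^1$ and globally Lipschitz in the state, so the flow maps are diffeomorphisms of~$\setR^3$. Over any interval of length~$\tau = 2\pi/\omega$, the unit vector~$\bz$ satisfies
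\begin{equation}\label{E:moments}
	\int \bz \, dt = \bm{0}, \qquad \frac{2}{\tau} \int \bz\bz^T dt = \bI.
\end{equation}

\section{Collision-Free Source Seeking}\label{S:main}

The statement in~\cite{Angelico} leaves the initial state unspecified. We call~$(\bp(0),\eta(0))$ \emph{admissible} if~$\calF$ contains the closed disc around~$\bp(0)$ of radius
\begin{equation*}
	\rho = \frac{2C}{h} \max\big\{ |\eta(0) - \varphi(\bp(0))| - 2L\alpha,\ 0 \big\}.
\end{equation*}
If the filter starts at its first reading, then~$\rho = 0$ and every~$\bp(0) \in \calF$ is allowed. For any other~$\eta(0)$, each interior point of~$\calF$ is allowed once~$C/h$ is small. The following is Theorem~1 of~\cite{Angelico}, with the hypotheses~$C \ll h \ll \omega$ and~$\alpha \ll 1$ made precise. Throughout, the constants in~$O(\cdot)$ depend only on~$\varphi$.

\begin{theorem}\label{T:main}
There is~$\gamma > 0$, depending only on~$\varphi$, such that the following holds for~\eqref{E:loop} whenever~$\alpha$, $C/h$, and~$h/\omega$ are at most~$\gamma$. Let
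\begin{equation*}
	\sigma = 6\pi L \, \frac{\alpha C}{\omega}.
\end{equation*}
(i)~Every solution with admissible initial state satisfies~\eqref{E:safe}. Hence, the agent never collides if the obstacles are inflated by~$\sigma$.

\noindent
(ii)~For Lebesgue almost every admissible initial state,
\begin{equation*}
	\limsup_{t\to\infty} \norm{\bp(t) - \bp^\star} = O(\alpha).
\end{equation*}
\end{theorem}

\begin{proof}
The proof is given in the appendix.
\end{proof}

The guard has the order claimed in~\cite{Angelico}, and the radius in~(ii) improves on the~$O(\alpha + 1/\omega)$ quoted there. Neither qualification on the initial state can be dropped. A fixed mismatch~$m = \eta(0) - \varphi(\bp(0)) \neq 0$ moves the agent by~$(2Cm/\omega)\big[(1,0)^T + O(h/\omega + \alpha/|m|)\big]$ in the first half period. For small~$\alpha$ this exceeds any guard of order~$\alpha C/\omega$, so some initial clearance is needed. Moreover, $\varphi$ has a saddle as soon as there is an obstacle inside~$\calX$~\cite{KR}, and every saddle traps a solution~(Remark~\ref{R:sharp} in the appendix).

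Although~$\sigma$ depends on~$\varphi$ and~$\varphi$ depends on the inflation, the choice is not circular. Inflate by~$s$ by replacing each~$\beta_i$ with~$\beta_i - \Lambda s$, where~$\Lambda$ is a Lipschitz constant of the~$\beta_i$. The resulting potentials depend continuously on~$s$ in~$\calC^2$. By the inverse function theorem, their critical points persist, no new ones appear, and~\eqref{E:L} holds with a single~$L$ for all small~$s$. The critical values and the Hessians also vary continuously. The constants in the proof are therefore uniform in small~$s$, and one may take~$s = \sigma$.

The proof also covers a vehicle that physically executes the perturbation. By~\eqref{E:barrier} below, there is a constant~$\theta < 1$ such that~$\varphi(\bp)$ and~$\varphi(\bp + \alpha\bz)$ never exceed
\begin{equation*}
	\max\{\varphi(\bp(0)), \theta\} + L(\rho + \sigma + \alpha).
\end{equation*}
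From a given interior start and for small parameters, both points thus remain in~$\calF$ itself. Finally, as in the proof in~\cite{Angelico}, the function~$\varphi$ is held fixed. If it is replaced when an obstacle is discovered, the theorem applies afresh from each update at which the state is admissible.

\section{Conclusions}

Sampled once per period, the controller of~\cite{Angelico} is a gradient method with a small error. Since the free space is a sublevel set of the function being minimized, this fact alone prevents collisions, and the safety guard is simply a bound on the distance traveled in one period. Convergence from almost every initial state needs one more estimate of the same kind. The whole argument rests on Taylor's formula, Gr\"onwall's inequality, and Fubini's theorem.

\begin{thebibliography}{99}

\bibitem{Angelico}
B.~A. Ang\'elico, L.~F.~O. Chamon, S.~Paternain, A.~Ribeiro, and G.~J. Pappas, ``Source seeking in unknown environments with convex obstacles,'' arXiv:1909.07496, 2019.

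\bibitem{KR}
D.~E. Koditschek and E.~Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol.~11, no.~4, pp.~412--442, 1990.

\bibitem{Paternain}
S.~Paternain, D.~E. Koditschek, and A.~Ribeiro, ``Navigation functions for convex potentials in a space with convex obstacles,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~9, pp.~2944--2959, 2018.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Zhang}
C.~Zhang, A.~Siranosian, and M.~Krsti\'c, ``Extremum seeking for moderately unstable systems and for autonomous vehicle target tracking without position measurements,'' \emph{Automatica}, vol.~43, no.~10, pp.~1832--1839, 2007.

\bibitem{Durr}
H.-B. D\"urr, M.~S. Stankovi\'c, D.~V. Dimarogonas, C.~Ebenbauer, and K.~H. Johansson, ``Obstacle avoidance for an extremum seeking system using a navigation function,'' in \emph{American Control Conference}, 2013.

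\bibitem{Wang}
Q.~Wang, P.~McNamee, and Z.~Nili Ahmadabadi, ``Logarithmic barrier functions for practically safe extremum seeking control,'' arXiv:2604.03138, 2026.

\bibitem{Wildhagen}
S.~Wildhagen, S.~Michalowsky, J.~Feiling, and C.~Ebenbauer, ``Characterizing the learning dynamics in extremum seeking,'' arXiv:1809.04532, 2018.

\bibitem{Zhu}
Y.~Zhu and E.~Fridman, ``Extremum seeking via a time-delay approach to averaging,'' \emph{Automatica}, vol.~135, 109965, 2022.

\bibitem{Mimmo}
N.~Mimmo, L.~Marconi, and G.~Notarstefano, ``Uniform non-convex optimisation via extremum seeking,'' arXiv:2206.02313, 2022.

\bibitem{Bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.

\bibitem{Tadic}
V.~B. Tadi\'c and A.~Doucet, ``Asymptotic bias of stochastic gradient search,'' \emph{Ann. Appl. Probab.}, vol.~27, no.~6, pp.~3255--3304, 2017.

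\bibitem{Lee}
J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``Gradient descent only converges to minimizers,'' in \emph{Conference on Learning Theory}, 2016.

\end{thebibliography}

\section*{APPENDIX: Proof of Theorem~\ref{T:main}}

\begin{proof}
We reduce~$\gamma \leq 1$ finitely many times along the way. Measure both the filter state and the reading relative to~$\varphi(\bp)$, by setting
\begin{align*}
	w &= \frac{\eta - \varphi(\bp)}{\alpha},
	\\
	g &= \frac{\varphi(\bp + \alpha\bz) - \varphi(\bp)}{\alpha}
		= \int_0^1 \bz^T \nabla\varphi(\bp + s\alpha\bz) \, ds.
\end{align*}
With~$e = g - w$, the loop~\eqref{E:loop} is exactly
\begin{equation}\label{E:exact}
	\dot{\bp} = -\alpha C \bz e, \qquad
	\dot{w} = \big( h + C \bz^T \nabla\varphi(\bp) \big) e.
\end{equation}

\emph{The filter is bounded.}
For~$C/h \leq 1/(2L)$, the factor in parentheses lies in~$[h/2, 3h/2]$, so~$w$ always moves toward~$g$, at speed at least~$h|g - w|/2$. Since~$|g| \leq L$, it enters~$[-2L,2L]$ at a first time~$t_0 \geq 0$ and never leaves. Before~$t_0$, $w$ is monotone and~$\norm{\dot{\bp}} \leq (2\alpha C/h)|\dot{w}|$. The agent thus travels at most~$\rho$ and stays in~$\calF$ up to time~$t_0$. From then on, $|e| \leq 3L$.

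\emph{One period is one gradient step.}
Let~$(\bp_n,w_n)$ be the state at time~$t_0 + n\tau$, and let~$E \leq 4L$ be any bound on~$|e|$ over the following period. During that period, \eqref{E:exact} gives
\begin{equation}\label{E:drift}
	\norm{\bp - \bp_n} \leq 3L\alpha C\tau = \sigma, \quad
	|w - w_n| \leq 3\pi E h/\omega.
\end{equation}
As~$\sigma = O(\alpha)$, it follows that
\begin{equation}\label{E:freeze}
	e = \bz^T \nabla\varphi(\bp_n) - w_n + O(\alpha + Eh/\omega).
\end{equation}
Insert~\eqref{E:freeze} in~\eqref{E:exact} and integrate using~\eqref{E:moments}. The term~$w_n$ cancels and leaves
\begin{equation}\label{E:step}
	\bp_{n+1} = \bp_n - \varepsilon \bv_n, \qquad
	\norm{\bv_n - \nabla\varphi(\bp_n)} \leq \delta,
\end{equation}
where~$\varepsilon = \pi\alpha C/\omega$ and~$\delta = K(\alpha + Eh/\omega)$ for a constant~$K \geq 1$. Both~$\varepsilon$ and~$\delta$ are~$O(\gamma)$. For~$L\varepsilon \leq 1$, Taylor's formula and~\eqref{E:step} yield
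\begin{equation*}
	\varphi(\bp_{n+1}) \leq \varphi(\bp_n)
		- \varepsilon \norm{\bv_n} \big( \tfrac{1}{2}\norm{\bv_n} - \delta \big).
\end{equation*}
A step from~$\bp_n \in \calF$ is therefore of one of two kinds.
\begin{itemize}
\item A \emph{long} step has~$\norm{\bv_n} \geq 4\delta$. It lowers~$\varphi$ by at least~$\delta\norm{\bp_{n+1} - \bp_n} \geq 4\varepsilon\delta^2$.

\item A \emph{short} step has~$\norm{\bv_n} < 4\delta$, so~$\norm{\nabla\varphi(\bp_n)} < 5\delta$. By~\eqref{E:morse}, both its endpoints are within~$O(\delta)$ of some~$\bc \in \calZ$, and hence~$\varphi = \varphi(\bc) + O(\delta^2)$ at both.
\end{itemize}

\emph{There are no collisions.}
Take~$E = 3L$ and fix~$\theta$ with~$\max_{\calZ}\varphi < \theta < 1$. Long steps lower~$\varphi$ and, for small~$\gamma$, short steps end below the level~$\theta$. By~\eqref{E:sublevel} and induction,
\begin{equation}\label{E:barrier}
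	\varphi(\bp_n) \leq \max\{\varphi(\bp_0), \theta\} \leq 1 \quad \text{for all } n.
\end{equation}
Every~$\bp_n$ is thus in~$\calF$, and~\eqref{E:drift} proves~(i).

\emph{The agent settles near a critical point.}
Now take~$E = \alpha + \limsup_{t\to\infty}|e|$, which bounds~$|e|$ for all large~$n$, and consider only those~$n$. Every level strictly between~$\liminf\varphi(\bp_n)$ and~$\limsup\varphi(\bp_n)$ is crossed upward, necessarily by a short step. It is therefore within~$O(\delta^2)$ of one of the finitely many critical values, so
\begin{equation*}
	\limsup \varphi(\bp_n) - \liminf \varphi(\bp_n) = O(\delta^2).
\end{equation*}
Each run of consecutive long steps is finite, since~$\varphi \geq 0$. A sufficiently late run lowers~$\varphi$ by~$O(\delta^2)$, so its total length is~$O(\delta)$. It also begins where a short step ends, within~$O(\delta)$ of~$\calZ$. Together with~\eqref{E:drift}, this shows that~$\bp(t)$ eventually stays within~$O(\delta)$ of~$\calZ$ and hence, by continuity, of a single~$\bc \in \calZ$.

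In particular, $\limsup|g| = O(\delta)$. Since~$w$ moves toward~$g$, we also have~$\limsup|w| \leq \limsup|g|$. Thus~$E = O(\delta) = O(\alpha + Eh/\omega)$. For small~$h/\omega$ this forces~$E = O(\alpha)$, so~$\delta = O(\alpha)$ and
\begin{equation}\label{E:settle}
	\limsup_{t\to\infty} \norm{\bp(t) - \bc} = O(\alpha).
\end{equation}

\emph{That point is almost always the source.}
Fix~$\bc \in \calZ \setminus \{\bp^\star\}$ and let~$\bH = \nabla^2\varphi(\bc)$. Write~$\bx = (\bp,w)$ and, for a small constant~$r > 0$, consider the convex set
\begin{equation*}
	\calN = \{ \bx : \norm{\bp - \bc} \leq r,\ |w| \leq 2L \}.
\end{equation*}
Below, $o(1)$ denotes terms that tend to zero uniformly as~$r,\gamma \to 0$. System~\eqref{E:exact} reads~$\tau\dot{\bx} = -\bD\bb e$, with
\begin{equation*}
	\bD = \diag(\varepsilon,\varepsilon,h\tau) = o(1), \quad
	\bb = \begin{bmatrix} 2\bz \\ -1 - \frac{C}{h}\bz^T\nabla\varphi(\bp) \end{bmatrix}.
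\end{equation*}
On~$\calN$ we have~$|e| \leq 3L$, $\partial\bb/\partial\bx = o(1)$, and~$\nabla_{\bp}\, g = \bH\bz + o(1)$. The Jacobian of~$\bb e$ is therefore~$\bM(t) + o(1)$, where
\begin{equation*}
	\bM(t) = \begin{bmatrix} 2\bz \\ -1 \end{bmatrix}
		\begin{bmatrix} \bz^T\bH & -1 \end{bmatrix}.
\end{equation*}
By~\eqref{E:moments}, the mean of~$\bM$ is the invertible matrix~$\bA = \diag(\bH,1)$.

Let~$\calW$ be the closed set of initial states whose solutions remain in~$\calN$ for all~$t \geq 0$. The difference~$\bd$ of two such solutions obeys~$\tau\dot{\bd} = -\bD[\bM(t) + o(1)]\bd$. Put~$\bd_n = \bd(n\tau)$. By Gr\"onwall's inequality, $\bd = \bd_n + o(1)\norm{\bd_n}$ over the following period, and integrating gives
\begin{equation}\label{E:difference}
	\bd_{n+1} = \bd_n - \bD \big( \bA\bd_n + o(1)\norm{\bd_n} \big).
\end{equation}
Let~$Q(\bd) = \bd^T\bA\bD^{-1}\bd$. The symmetric matrices~$\bA$ and~$\bD$ commute, so for small~$r$ and~$\gamma$,
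\begin{align*}
	Q(\bd_{n+1}) - Q(\bd_n) &= -2\norm{\bA\bd_n}^2 + o(1)\norm{\bd_n}^2
	\\
	&\leq -\norm{\bA\bd_n}^2.
\end{align*}
The sequence~$Q(\bd_n)$ is bounded because~$\calN$ is. Hence~$\sum_n\norm{\bA\bd_n}^2 < \infty$, so~$\bd_n \to \bm{0}$ and~$Q(\bd_0) \geq \lim Q(\bd_n) = 0$.

However, $Q$ is negative at~$(\bu,0)$ if~$\bu$ is an eigenvector of~$\bH$ with negative eigenvalue. Each line in this direction thus meets~$\calW$ at most once, and~$\calW$ is a null set by Fubini's theorem.

Finally, fix~$r$ and take~$\gamma$ so small that the bound in~\eqref{E:settle} is less than~$r$. A solution satisfying~\eqref{E:settle} for this~$\bc$ eventually stays in~$\calN$, so by periodicity~$\bx(n\tau) \in \calW$ for some~$n$. The maps~$(\bp(0),\eta(0)) \mapsto \bx(n\tau)$ are diffeomorphisms, so its initial state lies in a countable union of null sets. As~$\calZ$ is finite, \eqref{E:settle} holds with~$\bc = \bp^\star$ for almost every admissible initial state, which proves~(ii).
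\end{proof}

\begin{remark}\label{R:sharp}
The exceptional set is not empty. Let~$B$ be the closed ball of radius~$r/2$ around~$(\bc,0)$. For small~$\gamma$, solutions starting in~$B$ stay in~$\calN$ for one period. Write~$\bx(\tau) = \bx(0) - \bD\,\Gamma(\bx(0))$. The estimate~\eqref{E:difference} shows that~$\bx \mapsto \bx - \bA^{-1}\Gamma(\bx)$ is $\frac{1}{2}$-Lipschitz on~$B$. By~\eqref{E:freeze}, this map moves the center by~$O(\alpha + h/\omega)$, so it sends~$B$ into itself. Its fixed point satisfies~$\Gamma = \bm{0}$ and is therefore the admissible initial state of a periodic solution that stays within~$r$ of~$\bc$ forever.
\end{remark}

\end{document}
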